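# Minimax Rates and Posterior Contraction for Forecasting Nonlinear Subdiffusion with an Unknown History

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a subdiffusive system is its entire past, which the Caputo initial value problem treats as constant. We drop this assumption and determine how well the future can be predicted. A solution of a semilinear time-fractional equation on $(0,1)^d$, $d\le3$, is observed with Gaussian noise at $N$ uniform random space-time points with times in $(0,T]$. The order and the nonlinearity $f\in C^3$ are known, with $f(0)=0$ and $f',f''$ bounded. The history is unknown and bounded in $\dot H^\gamma$, $\gamma>d/2$. We prove that the minimax $L^2$-error for the state at a fixed time $t>T$ is $N^{-\rho(t)}$ up to logarithmic factors, where
$$\rho(t)=\min\Big\{\frac{\gamma+2}{2\gamma+4+d},\ \frac1\pi\arcsin\sqrt{T/t}\Big\}.$$
This exponent depends neither on the fractional order nor on $f$. We also find the exponent for histories that vary only on a finite interval. For $\gamma>5d$ and histories with weighted $H^1$-regularity in time, a fixed Gaussian prior attains the rate for every $t>T$, and its posterior is asymptotically Gaussian in total variation. Whenever the arcsine term is the smaller one, shrinking this prior by any power of $N$ makes the worst-case rate polynomially slower.

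## 1 Introduction

In data assimilation, the initial state of an evolution equation is estimated from noisy measurements in order to predict later states. The Bayesian method places a prior on the initial state and propagates the posterior through the equation [19]. For periodic reaction–diffusion equations, Nickl [16] proved that $N$ observations give forecasts with error of order $N^{-1/2}$ at every fixed positive time. The lead time affects only the constant.

Lu, Zu and Jia [14] studied the recovery of the initial value in semilinear subdiffusion. Using stability estimates of Wu, Yang and Zhou [22], they proved polynomial contraction rates for a rescaled Gaussian prior and a minimax lower bound, and they asked about matching bounds. Their unknown is a single function of the space variable. For an equation with memory, however, the initial state is the whole history of the solution [4, 13]. The Caputo formulation assumes that the system was frozen until the measurements began. If it was prepared by an unknown process, that process continues to act on all later states.

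Janno [10] used analyticity in time to prove uniqueness for inverse problems with an unknown history. Bucur [2] showed that unrestricted histories can produce almost arbitrary local behaviour. We know of no earlier statistical rate for forecasting in this setting.

This paper finds the exact exponent of that rate. Suppose that the history may vary during $(-a,0)$, where $0<a\le\infty$, and that the solution is observed during $(0,T]$. With $1/\infty=0$, put for $t>T$
$$\omega(t)=\frac2\pi\arcsin\sqrt{\frac{T(1+t/a)}{t(1+T/a)}},\qquad \rho(t)=\min\Big\{\frac{\gamma+2}{2\gamma+4+d},\ \frac{\omega(t)}2\Big\}.\tag{1}$$
We prove three results, for $d\le3$, every order $\alpha\in(0,1)$, and every nonlinearity satisfying Assumption 1 below.

First, for bounded histories the state at time $t$ depends on the observed trajectory with Hölder exponent $\omega(t)$, up to a logarithm. No larger exponent is possible.

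Second, for histories bounded in $\dot H^\gamma$ with $\gamma>d/2$, the minimax forecast error is $N^{-\rho(t)}$ up to logarithms. For $a=\infty$ it is $N^{-1/4}$ at time $2T$ and $N^{-1/6}$ at time $4T$, however large $\gamma$ is and however close $\alpha$ is to one.

Third, for $\gamma>5d$ and histories with weighted $H^1$-regularity in time, a Gaussian prior independent of $N$ and $t$ attains this rate. Rescaling it by a negative power of $N$, as is customary in nonlinear inverse problems [14, 15, 16], destroys minimax optimality whenever $\rho(t)=\omega(t)/2$.

The usual proof of posterior contraction inserts a nonparametric prediction rate into a stability estimate; see [8, 14] for recent instances. Here that would raise a rate slower than $N^{-1/2}$ to the power $\omega(t)$, which does not reach (1). We instead prove stability separately on each block of spatial frequencies. We then show that each block is learned at nearly its parametric rate, although the nonlinearity couples the blocks.

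Several ingredients have precedents. Power laws for analytic continuation are well known [5, 9]. The closest such result is due to Brown and Grabovsky [1], who found the exponent $\frac2\pi\arcsin(1/x)$ for deterministic extrapolation of completely monotone functions from $[0,1]$ to $x>1$. Parametric posterior rates in weak norms go back to Castillo and Nickl [3]. We also use the bias–variance analysis of linear Gaussian posteriors [12], Gaussian approximations that retain the prior [18], and Le Cam's one-step correction [20].

Section 2 sets up the model. Section 3 proves the stability estimate and its sharpness. Section 4 treats the posterior and the minimax bounds.

## 2 Model, notation, and Bayesian formulation

Let $\Omega=(0,1)^d$ with $d\le3$, and let $A=-\Delta$ with Dirichlet boundary conditions. Its eigenvalues $\lambda_1\le\lambda_2\le\cdots$ satisfy $\lambda_j\simeq j^{2/d}$. Its orthonormal eigenfunctions $e_j$ are products of sines and are uniformly bounded. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $v_j=(v,e_j)$, and $\|v\|_{\dot H^\mu}=\|A^{\mu/2}v\|$. For $l\ge0$, $P_l$ is the projection onto the span of $\{e_j:2^l\le j<2^{l+1}\}$.

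The forecast time $t>T$ is fixed, and $r$ denotes running time. For functions on $(0,T]\times\Omega$ we use the supremum norm $\|\cdot\|_\infty$, the space $\mathcal L=L^2(dr\,dx/T)$, and the norm $\|v\|_1=\int_0^T\|v(r)\|\,dr$. The operator $I^\nu$ is convolution in time with $r^{\nu-1}/\Gamma(\nu)$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\simeq$, may depend on $\alpha,d,f,T,t$ and on the parameters $a,\gamma,B$ below. They do not depend on $N$ or on the history.

**Assumption 1.** The function $f$ belongs to $C^3(\mathbb R)$, $f(0)=0$, and $f'$ and $f''$ are bounded.

Fix $\alpha\in(0,1)$ and $a\in(0,\infty]$. A *history* is a bounded measurable map $\theta:[0,\infty)\to L^2(\Omega)$ that is constant on $[a,\infty)$. Scalar histories are defined in the same way. We consider
$$\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{u(r)-u(r-s)}{s^{1+\alpha}}\,ds+Au(r)=f(u(r))\quad(r>0),\qquad u(-s)=\theta(s)\quad(s\ge0).$$
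The first term equals $\partial_rI^{1-\alpha}u-m_\theta$, where
$$m_\theta(r)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{\theta(s)}{(r+s)^{1+\alpha}}\,ds .$$
For constant $\theta$ this term is the Caputo derivative, and we recover the equation of [14].

Set $\lambda_0=0$ and $k_j(r)=r^{\alpha-1}E_{\alpha,\alpha}(-\lambda_jr^\alpha)$ for $j\ge0$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. Let $E(r)e_j=k_j(r)e_j$, and let $K$ be convolution in time with $E$. The mild solution $u_\theta$ is defined by
$$u_\theta=L\theta+Kf(u_\theta),\qquad L\theta=Km_\theta .\tag{2}$$
For a scalar history $h$ we put $L_jh=k_j*m_h$, so that $(L\theta)_j=L_j\theta_j$.

The functions $k_j$ and $x\mapsto E_{\alpha,\alpha}(-x)$ are completely monotone, and
$$0\le k_{j+1}\le k_j,\qquad k_j+\lambda_jI^\alpha k_j=k_0,\qquad \lambda_j\int_0^rk_j=1-E_{\alpha,1}(-\lambda_jr^\alpha)\le1;\tag{3}$$
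see [11]. Bernstein's representation theorem gives
$$|k_j(z)|\le k_j(\operatorname{Re}z)\quad(\operatorname{Re}z>0),\qquad |k_j^{(i)}(r)|\le C\lambda_j^{-1}r^{-1-i}\quad(j\ge1,\ 0\le i\le2).\tag{4}$$
It also shows that $E(r)/k_0(r)$ is an average of heat semigroup operators, hence a contraction on $L^\infty(\Omega)$ and on each $\dot H^\mu$. Since $I^\alpha m_h=1$ for $h\equiv1$, we obtain
$$\|L\theta(r)\|_{\dot H^\mu}\le\sup_s\|\theta(s)\|_{\dot H^\mu},\qquad |L_jh|\le\|h\|_\infty .\tag{5}$$
Picard iteration gives a unique global solution of (2). By (3) and (4), $\lambda_j^{\mu/2}k_j(r)\le Cr^{\alpha(1-\mu/2)-1}$ for $0\le\mu<2$. Thus $K$ gains $\mu$ spatial derivatives, and $u_\theta$ is continuous on $(0,\infty)\times\overline\Omega$.

We measure histories by
$$\|\theta\|_*=\int_0^\infty\frac{\|\theta(s)\|}{s^\alpha(1+s)}\,ds,\qquad \|\theta\|_{\mathcal H^\gamma}^2=\|\theta(0)\|_{\dot H^\gamma}^2+\int_0^a(1+s)^2\|\theta'(s)\|_{\dot H^\gamma}^2\,ds .$$
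The scalar version of the second norm is written $\|h\|_{\mathcal H_0}$. For $B>0$ the parameter classes are
$$\Theta_\gamma(B)=\{\theta:\|\theta\|_{\mathcal H^\gamma}\le B\}\ \subset\ \Theta^\infty_\gamma(B)=\{\theta:\sup_s\|\theta(s)\|_{\dot H^\gamma}\le2B\}.$$

The data are $D_N=\{(Y_i,X_i)\}_{i\le N}$ with $Y_i=u_\theta(X_i)+\varepsilon_i$. The $X_i$ are uniform on $(0,T]\times\Omega$, the $\varepsilon_i$ are standard normal, and all are independent. We write $\mathbb P_\theta^N$ for the law of the data and $\mathbb E_\theta$ for expectation. A prior $\Pi$ gives the posterior
$$d\Pi(\theta\mid D_N)\propto e^{\ell_N(\theta)}\,d\Pi(\theta),\qquad \ell_N(\theta)=-\frac12\sum_{i=1}^N(Y_i-u_\theta(X_i))^2 .$$

## 3 Forward estimates and stability

Let $\mathcal P_n$ be the space of functions that vanish on $(0,2^{-n}T]$ and are polynomials of degree less than $n$ on each interval $(2^{-i}T,2^{1-i}T]$, $1\le i\le n$. Its dimension is $n^2$. Fix $b\in(2/5,1/2)$ with $b\ne\alpha$, and set
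$$\|\theta\|_{\mathcal R}=\sup_j\,j^{\gamma/d}\|\theta_j\|_{C^b[0,\infty)} ,$$
where the Hölder norm includes the supremum norm. Then $\|\theta\|_{\mathcal R}\lesssim\|\theta\|_{\mathcal H^\gamma}$.

**Lemma 1 (Forward estimates).** Suppose that Assumption 1 holds.

(i) For bounded measurable $V$, the operator $\mathrm{Id}-KV$ is invertible on $\mathcal L$ and in the supremum norm, with bounds that are uniform for bounded $\|V\|_\infty$. For histories $\theta,\vartheta$, the functions $w=u_\theta-u_\vartheta$ and $v=L(\theta-\vartheta)$ satisfy $\|w\|_{\mathcal L}\simeq\|v\|_{\mathcal L}$, $\|w\|_\infty\simeq\|v\|_\infty$, and
$$\|w(r)\|\le\|v(r)\|+C\int_0^r(r-s)^{\alpha-1}\|v(s)\|\,ds,\qquad 0<r\le t .$$

(ii) For every $j\ge0$ and every scalar history $h$, the function $L_jh$ is within $Ce^{-cn}\|h\|_\infty$ of an element of $\mathcal P_n$, both uniformly on $(2^{-n}T,T]$ and in $L^2(0,T)$.

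(iii) Let $\gamma>5d$. For $0<\delta\le1$, the set $\{L\theta:\|\theta\|_{\mathcal R}\le1\}$ is covered by $\exp(C\delta^{-1/4})$ supremum-norm balls of radius $\delta$. Moreover,
$$\|L\theta\|_\infty\le C\|L\theta\|_{\mathcal L}^{4/9}\|\theta\|_{\mathcal R}^{5/9}.\tag{6}$$

*Proof.* For (i), the operator $(KV)^n$ is dominated by $\|V\|_\infty^nI^{n\alpha}$, with values in either $L^2(\Omega)$ or $L^\infty(\Omega)$. The sum of these kernels over $n\ge1$ is at most $Cr^{\alpha-1}$ on $(0,t]$, so the Neumann series converges. Finally, $w=v+K(Vw)$ with $V$ a difference quotient of $f$.

For (ii), the formula $L_jh(z)=z\int_0^1k_j(zy)m_h(z(1-y))\,dy$ gives a holomorphic extension to $|\arg z|<\pi/4$. There $|m_h(z)|\le C|z|^{-\alpha}\|h\|_\infty$, so (3) and (4) give $|L_jh(z)|\le C\|h\|_\infty$. The disc of radius $0.7r$ about $r$ lies in this sector. Taylor expansion at $r$ therefore has error at most $C(5/7)^n\|h\|_\infty$ on $(r/2,r]$. On $(0,2^{-n}T]$ we use (5).

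For (iii), let $\|h\|_{C^b}\le1$ and $p=L_0h=I^\alpha m_h$. By (3),
$$L_jh=p-\lambda_jk_j*p,\qquad p=L_jh+\lambda_jI^\alpha L_jh .\tag{7}$$
Hence $\|L_jh\|_\infty\le2\|p\|_\infty$ and $\|p\|_{L^2}\le C\lambda_j\|L_jh\|_{L^2}$ on $(0,T)$ for $j\ge1$. The identity $\int_0^r(r-x)^{\alpha-1}(x+s)^{-1-\alpha}dx=(r/s)^\alpha/(\alpha(r+s))$ gives the classical formula
$$p(r)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\Big(\frac rs\Big)^\alpha\frac{h(s)}{r+s}\,ds=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{y^{-\alpha}h(ry)}{1+y}\,dy .\tag{8}$$
It follows that
$$p(r)=h(0)+c_hr^\alpha+p_1(r),\qquad p_1(0)=0,\qquad |c_h|+\|p_1\|_{C^b[0,T]}\le C .\tag{9}$$
Indeed, if $b<\alpha$ this is immediate with $c_h=0$. If $b>\alpha$, apply (8) to $h-h(0)$ and write $\frac1{1+y}=\frac1y-\frac1{y(1+y)}$. The first part is $c_hr^\alpha$. The second is in $C^b$, because $y^{b-\alpha-1}/(1+y)$ is integrable.

By (ii) and (9), $p$ is uniformly within $Ce^{-cn}$ of a fixed space of dimension $n^2+1$. The set of such $p$ thus has metric entropy at most $C\log^3(e/\delta)$. If $\|\theta\|_{\mathcal R}\le1$, the modes $j>J$ contribute at most $CJ^{1-\gamma/d}$ to $\|L\theta\|_\infty$. Take $J\simeq\delta^{-1/(\gamma/d-1)}$ and cover each remaining mode with accuracy $c\delta/J$. The total entropy is at most $CJ\log^3(e/\delta)\lesssim\delta^{-1/4}$.

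To prove (6), let $0<\tau\le T$. Equivalence of norms on the span of $1$ and $r^\alpha$, rescaled to $(0,\tau)$, and (9) give $|c_h|\tau^\alpha\lesssim\tau^{-1/2}\|p\|_{L^2}+\tau^b$. The oscillation of $p$ on any interval of length $\tau$ is at most $|c_h|\tau^\alpha+C\tau^b$. Therefore $\|p\|_\infty\lesssim\tau^{-1/2}\|p\|_{L^2}+\tau^b$. Choosing $\tau=T(\|p\|_{L^2}/\sqrt T)^{10/9}$ gives $\|p\|_\infty\lesssim\|p\|_{L^2}^{4/9}$. By homogeneity and (7),
$$\|L_j\theta_j\|_\infty\lesssim\big(j^{2}\|L\theta\|_{\mathcal L}\big)^{4/9}\big(j^{-5}\|\theta\|_{\mathcal R}\big)^{5/9},$$
which is summable in $j$. ∎

The solution need not be analytic in time, since $f$ is only $C^3$. We therefore continue the memory term instead.

**Lemma 2 (Continuation of the memory).** For every scalar history $h$ and every real $n\ge0$,
$$\sup_{T/4\le r\le t}|m_h(r)|\le C(1+n)^4e^{-n\omega(t)}\big(\|h\|_*+e^n\|I^2m_h\|_{L^\infty(0,T)}\big).$$

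*Proof.* Normalise the last factor to one, and write $m=m_h$ and $U=I^2m$. The left side is at most $C\|h\|_*$, so we may assume $n\ge2$.

For $\operatorname{Re}z>0$ we have $|z+s|\ge(|z|+s)/\sqrt2$. Hence
$$\int_0^{2T}|m(xe^{i\phi})|\,dx\le C\|h\|_*,\qquad|\phi|<\pi/2.\tag{10}$$
Thus $U$ is holomorphic and bounded by $C$ on $\{\operatorname{Re}z>0,\ |z|<2T\}$. For $0<r\le T$, its Taylor polynomial of degree $\lceil2n\rceil$ at $r$ differs from $U$ by at most $Ce^{-n}$ on $[r/2,r]$. Since $|U|\le e^{-n}$ there, the polynomial is also $O(e^{-n})$. Applying Markov's polynomial inequality twice gives
$$|m(r)|=|U''(r)|\le Cn^4r^{-2}e^{-n},\qquad0<r\le T.\tag{11}$$

Put $\varphi(z)=z/(1+z/a)$. The identity $r+s=(1+r/a)\big((1-s/a)\varphi(r)+s\big)$ shows that $(1+r/a)^\alpha m(r)=F(\varphi(r))$, where
$$F(\zeta)=\frac{\alpha(1-\zeta/a)}{\Gamma(1-\alpha)}\int_0^a\frac{h(s)\,ds}{((1-s/a)\zeta+s)^{1+\alpha}}+\frac{a^{-\alpha}h(a)}{\Gamma(1-\alpha)} .$$
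The last term is absent if $a=\infty$, and is bounded by $C\|h\|_*$ otherwise. The function $F$ is holomorphic off $(-\infty,0]$. Let $\nu=1-1/n$. For $|\arg\zeta|\le\pi\nu$ and $0<s<a$,
$$|(1-s/a)\zeta+s|\ge cn^{-1}\min(1,|\zeta|)(1+s),$$
so $|F(\zeta)|\le Cn^2(|\zeta|^2+|\zeta|^{-2})$. Therefore $G(y)=e^{-y^2}F(\varphi(T)e^y)$ is bounded by $Cn^2$ on the strip $|\operatorname{Im}y|\le\pi\nu$. By (11), it is bounded by $Cn^4e^{-n}$ on $(-\infty,0]$.

The map $y\mapsto(e^{y/\nu}-1)^{1/2}$ takes the strip, slit along $(-\infty,0]$, onto the right half-plane. The two sides of the slit go to the segment from $-i$ to $i$. The harmonic measure of the slit at $y>0$ is thus $\frac2\pi\arcsin e^{-y/(2\nu)}$. For $0<y\le\log(\varphi(t)/\varphi(T))$ this is at least $\omega(t)-C/n$. The two-constants theorem [17], that is, the maximum principle for $\log|G|$, gives $|G(y)|\le Cn^4e^{-n\omega(t)}$ for these $y$. Together with (11), this proves the lemma. ∎

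For a history $g$, define the seminorm
$$\Phi(g)=\|Lg(t)\|+\int_0^t(t-r)^{\alpha-1}\|Lg(r)\|\,dr .$$

**Theorem 1 (Stability of forecasts).** Suppose that Assumption 1 holds. Let $\theta,\vartheta$ be histories, $g=\theta-\vartheta$ and $\omega=\omega(t)$. For any numbers $n_l\ge0$,
$$\|u_\theta(t)-u_\vartheta(t)\|\lesssim\Phi(g)\lesssim\sum_{l\ge0}(1+n_l)^4e^{-n_l\omega}\Big(e^{n_l}\|P_lLg\|_1+2^{-2l/d}\|P_lg\|_*\Big).\tag{12}$$
In particular, if $\|g\|_*\le M$ and $\|Lg\|_{\mathcal L}\le\delta\le M/2$, then
$$\Phi(g)\le C\delta^{\omega}M^{1-\omega}\log^4(M/\delta).\tag{13}$$

*Proof.* The first inequality is Lemma 1(i). Fix $l$, let $\Lambda$ be the $l$-th term of the sum, and put $v=P_lLg$, $m=P_lm_g$ and $\lambda=\lambda_{2^l}$. Note that $\|v\|_1\le\Lambda$.

By (7), $U:=I^2m=I^{2-\alpha}v+AI^2v$. Hence $\|U(r)\|\le C\lambda\|v\|_1$ for $r\le T$. Apply Lemma 2 to the scalar histories $(P_lg,e)$ with $\|e\|=1$. This gives $\|m(r)\|\le C\lambda\Lambda$ on $[T/4,t]$.

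Take a smooth cutoff $\chi$ equal to one on $[0,T/4]$ and zero on $[T/2,\infty)$. Since $U(0)=U'(0)=0$, for $T\le r\le t$ we have
$$v(r)=\int_0^r(1-\chi(s))E(r-s)m(s)\,ds+\int_0^{T/2}\partial_s^2\big(\chi(s)E(r-s)\big)U(s)\,ds .$$
The first integral has norm at most $C\Lambda$ by (3). The second has norm at most $C\|v\|_1$ by (4). The kernel $(t-r)^{\alpha-1}$ is bounded for $r\le T$, so $\Phi(P_lg)\le C\Lambda$. Summing over $l$ proves (12).

By (3) and the calculation in (10), we always have
$$\|P_lLg\|_1\le C2^{-2l/d}\|P_lg\|_* .\tag{14}$$
For (13), choose $e^{n_l}=\max(1,2^{-2l/d}M/\delta)$. A term with $n_l>0$ is at most $C\delta^\omega(2^{-2l/d}M)^{1-\omega}\log^4(M/\delta)$, which is summable because $\omega<1$. By (14), the other terms sum to at most $C\delta$. ∎

The next construction shows that the exponent in (13) cannot be increased.

**Lemma 3 (Sharpness).** Suppose that Assumption 1 holds. For every sufficiently small $\delta>0$ there is a scalar history $h_\delta$, vanishing on $[a,\infty)$, with $\|h_\delta\|_\infty\le C$ and $\|h_\delta\|_{\mathcal H_0}\le C\log(1/\delta)$, that has the following property. For all $x,x'\in\mathbb R$, the difference $w=u_{xh_\delta e_1}-u_{x'h_\delta e_1}$ satisfies
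$$\|w\|_\infty\le C|x-x'|\,\delta,\qquad\|w(t)\|\ge c|x-x'|\,\delta^{\omega(t)} .$$

*Proof.* Write $\delta=e^{-\pi n}$, and set $\omega(r)=1$ for $0<r\le T$. With $\varphi$ as in Lemma 2, define
$$G(\zeta)=\delta\cosh\Big(2n\arccos\sqrt{\varphi(T)/\zeta}\Big).$$
The function $\cosh(2n\arccos y)$ is holomorphic for $\operatorname{Re}y>0$, because the evenness of $\cosh$ removes the cut $[1,\infty)$. In that half-plane $|\operatorname{Re}\arccos y|\le\pi/2$. Thus $G$ is holomorphic off $(-\infty,0]$ and $|G|\le1$. On the positive axis,
$$|G(\varphi(r))|\le\delta^{\omega(r)},\qquad G(\varphi(t))\ge\tfrac12\delta^{\omega(t)}.\tag{15}$$

Set $F(z)=(1-\zeta/a)e^{-(\log\zeta)^2}G(\zeta)$ with $\zeta=\varphi(z)$. This function is bounded and holomorphic off $[-a,0]$, real on the positive axis, and $O(1/|z|)$ at infinity. Cauchy's formula gives
$$F(r)=-\frac1\pi\int_0^a\frac{\operatorname{Im}F(-s+i0)}{r+s}\,ds .$$
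Define $h_\delta(s)=-s^\alpha\operatorname{Im}F(-s+i0)/\sin\pi\alpha$ on $(0,a)$, and zero elsewhere.

On the slit, $\zeta=-\sigma+i0$ with $\sigma=s/(1-s/a)$, and
$$G=\delta\cosh\big(\pi n+2in\operatorname{arsinh}\sqrt{\varphi(T)/\sigma}\big).$$
Hence $|\partial_\sigma G|\le n/\sigma$. The factor $e^{-(\log\zeta)^2}$ and its derivative decay faster than every power as $\sigma\to0$ or $\sigma\to\infty$. This proves both norm bounds.

By (8), $p=L_0h_\delta$ equals $r^\alpha F(r)$. So (15) gives $|p(r)|\le C\delta^{\omega(r)}$ on $(0,t]$ and $p(t)\ge c\delta^{\omega(t)}$. The function $\delta^{\omega(r)}$ is nondecreasing in $r$. Therefore (7) and Lemma 1(i) give the bound on $\|w\|_\infty$, and also $\|w(r)\|\le C|x-x'|\delta^{\omega(r)}$ on $(0,t]$. By (2) and (7),
$$\|w(t)-(x-x')p(t)e_1\|\le C|x-x'|\int_0^t(t-r)^{\alpha-1}\delta^{\omega(r)}\,dr .$$
Since $\omega(r)>\omega(t)$ for $r<t$, dominated convergence shows that the integral is $o(\delta^{\omega(t)})$ as $\delta\to0$. The lower bound follows. ∎

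**Remark 1.** For a constant history $g$ we have $(Lg)_j(r)=E_{\alpha,1}(-\lambda_jr^\alpha)g_j$, so $\|Lg(r)\|$ is nonincreasing. In the model of [14], Lemma 1(i) then gives $\|u_\theta(t)-u_\vartheta(t)\|\le C\|u_\theta-u_\vartheta\|_{\mathcal L}$ for every $t>T$. By Lemma 3, this Lipschitz estimate fails as soon as the history may vary on an interval of positive length.

## 4 Upper and lower bounds of the forecast rate

Both upper bounds rest on the following consequence of Theorem 1.

**Lemma 4.** Let $g$ be a random history such that
$$\mathbb E\|P_lLg\|_1\lesssim(2^l/N)^{1/2}\log^2N\quad(2^l\le N),\qquad\mathbb E\|P_lg\|_*\lesssim2^{-l\gamma/d}\quad(l\ge0).\tag{16}$$
Then $\mathbb E\,\Phi(g)\lesssim N^{-\rho(t)}\log^7N$.

*Proof.* Put $\sigma=(\gamma+2)/d$ and $J=N^{1/(2\sigma+1)}$. In (12), take $e^{n_l}=\max(1,N^{1/2}2^{-l(\sigma+1/2)})$. For $2^l\le J$, the expectation of the $l$-th term is at most
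$$C(2^l/N)^{\omega/2}\,2^{-l\sigma(1-\omega)}\log^6N\le C\max(N^{-\omega/2},J^{-\sigma})\log^6N ,$$
because the left side is monotone in $l$. There are $O(\log N)$ such terms. By (14), the remaining terms contribute $O(J^{-\sigma})$. Finally, $J^{-\sigma}=N^{-(\gamma+2)/(2\gamma+4+d)}$. ∎

We now define the prior. Let $\xi(s)=Z+W\big(\frac{s\wedge a}{1+s\wedge a}\big)$, where $Z$ is standard normal and $W$ is an independent Brownian motion. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H_0$. With independent copies $\xi_j$, let $\Pi$ be the law of
$$\sum_{j\ge1}\lambda_j^{-\beta/2}\xi_j(s)e_j,\qquad\beta=\gamma+d/2 .$$
This prior is of Whittle–Matérn type in space and does not depend on $N$ or $t$. Its RKHS is $\mathcal H=\mathcal H^\beta$. Since $j^{\gamma/d}\lambda_j^{-\beta/2}\simeq j^{-1/2}$, Fernique's theorem for $\|\xi\|_{C^b}$ and a union bound give
$$\Pi(\|\theta\|_{\mathcal R}>x)\le Ce^{-cx^2},\qquad x\ge1 .\tag{17}$$

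For a true history $\theta_0$, put $V=f'(u_{\theta_0})$, $S=(\mathrm{Id}-KV)^{-1}$ and $\mathbb I=SL$. Define a random Gaussian measure by $d\widetilde\Pi_N\propto e^{\widetilde\ell_N}d\Pi$, where
$$\widetilde\ell_N(\theta)=\sum_{i=1}^N\varepsilon_i\,\mathbb I(\theta-\theta_0)(X_i)-\frac N2\|\mathbb I(\theta-\theta_0)\|_{\mathcal L}^2 .$$

**Theorem 2 (Posterior contraction).** Suppose that Assumption 1 holds and $\gamma>5d$. As $N\to\infty$, uniformly in $\theta_0\in\Theta_\gamma(B)$,
$$\mathbb E_{\theta_0}\big\|\Pi(\cdot\mid D_N)-\widetilde\Pi_N\big\|_{\mathrm{TV}}\to0,\tag{18}$$
and, for every $t>T$,
$$\mathbb E_{\theta_0}\,\Pi\big(\theta:\|u_\theta(t)-u_{\theta_0}(t)\|>N^{-\rho(t)}\log^8N\ \big|\ D_N\big)\to0 .\tag{19}$$

*Proof.* All estimates below are uniform in $\theta_0$. Let $\delta_N=N^{-7/16}$ and, for a large constant $C_0$,
$$\mathcal A_N=\big\{\theta:\ \|\theta\|_{\mathcal R}\le C_0\sqrt N\delta_N,\ \ \|L(\theta-\theta_0)\|_{\mathcal L}\le C_0\delta_N\big\}.$$

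*Step 1: fluctuations under $\widetilde\Pi_N$.* By (5), $\|L\theta\|_{\mathcal L}^2$ has finite prior mean. Thus $L$ and $\mathbb I$ are Hilbert–Schmidt from $\mathcal H$ to $\mathcal L$. Expand the prior in an orthonormal eigenbasis of $\mathbb I^*\mathbb I$ in $\mathcal H$. We express covariances in these coordinates, in which the prior has covariance $\mathrm{Id}$. Put $\Sigma=(\mathrm{Id}+N\mathbb I^*\mathbb I)^{-1}$. Completing squares shows that a draw from $\widetilde\Pi_N$ has the form $\theta=\bar\theta+Z_1+Z_2$, where:

- $\bar\theta$ is the deterministic minimiser of $N\|\mathbb I(\vartheta-\theta_0)\|_{\mathcal L}^2+\|\vartheta\|_{\mathcal H}^2$ over $\vartheta\in\mathcal H$;
- $Z_1=\Sigma\sum_i\varepsilon_i\phi_{X_i}$, where $\phi_X\in\mathcal H$ represents the functional $\vartheta\mapsto\mathbb I\vartheta(X)$;
- $Z_2$ is centred Gaussian with covariance $\Sigma$ and independent of the data.

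The variable $Z_1$ is centred with covariance $N\Sigma\mathbb I^*\mathbb I\Sigma\le\Sigma$.

Let $\tau_j$ be the trace of $L\Sigma L^*$ over the subspace $L^2(0,T)\otimes e_j$. Since $\mathbb I\Sigma\mathbb I^*\le N^{-1}\mathrm{Id}$ and $S^{-1}$ is bounded,
$$L\Sigma L^*\le CN^{-1}\mathrm{Id},\qquad L\Sigma L^*\le LL^* .$$
The first inequality bounds the trace over $\mathcal P_n\otimes e_j$ by $Cn^2/N$. The second, with Lemma 1(ii) applied to $\xi$, bounds the trace over its complement in $L^2(0,T)\otimes e_j$ by $Ce^{-cn}$. The second also gives $\tau_j\lesssim\lambda_j^{-\beta}\lesssim j^{-11}$. Taking $n$ to be a large multiple of $\log N$, we get
$$\tau_j\lesssim N^{-1}\log^2N,\qquad\sum_j\tau_j\lesssim N^{-10/11}\log^2N=o(\delta_N^2).$$
Furthermore, $\Sigma\le\mathrm{Id}$ gives, for $i=1,2$ and every $s$,
$$\mathbb E\|P_lZ_i(s)\|^2\le2\sum_{2^l\le j<2^{l+1}}\lambda_j^{-\beta}\lesssim2^{-2l\gamma/d}.$$
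Hence $Z_1$ and $Z_2$ satisfy (16), and $\mathbb E\|LZ_i\|_{\mathcal L}^2=o(\delta_N^2)$. We also have
$$\mathbb E\|Z_1\|_{\mathcal H}^2\le N\operatorname{tr}(\mathbb I\Sigma\mathbb I^*)\lesssim N\sum_j\tau_j=o(N\delta_N^2).$$
By Anderson's inequality, $Z_2$ obeys the tail bound (17).

*Step 2: the bias.* The multiplier $V$ couples the spatial modes. We first show that this coupling gains two derivatives.

By (5), $L\theta_0$ is bounded in $\dot H^2$. The map $f$ preserves bounded sets of $L^2$ and of $H_0^1$, and $K$ gains one derivative. Using (2) twice, we find that $u_{\theta_0}$ is bounded in $L^\infty(0,T;\dot H^2)$. Since $f\in C^3$ and $d\le3$, the functions $V(r)$ are bounded in the algebra $H^2(\Omega)$. They are therefore uniformly bounded multipliers of $\dot H^2=H^2\cap H_0^1$. By (3), $AK$ and $AK^*$ are bounded on $\mathcal L$. The identity
$$S^*S-\mathrm{Id}=VK^*S^*S+KVS$$
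now shows that $A(S^*S-\mathrm{Id})$ is bounded on $\mathcal L$.

Let $\theta_*$ minimise $N\|L(\vartheta-\theta_0)\|_{\mathcal L}^2+\|\vartheta\|_{\mathcal H}^2$, and put $v_*=L(\theta_*-\theta_0)$. This problem separates over the modes. Comparing with $\theta_{0,j}$ in mode $j$ gives
$$N\|v_{*,j}e_j\|_{\mathcal L}^2+\lambda_j^\beta\|\theta_{*,j}\|_{\mathcal H_0}^2\le\lambda_j^\beta\|\theta_{0,j}\|_{\mathcal H_0}^2 .$$
Multiplying by $\lambda_j^{-d/2}$ and summing, we obtain
$$\|\theta_*\|_{\mathcal H^\gamma}\le B,\qquad\|A^{-d/4}v_*\|_{\mathcal L}\le BN^{-1/2}.\tag{20}$$
By (5), $\|A^{\gamma/2}v_*\|_{\mathcal L}\le C$. Interpolation gives $\|v_*\|_{\mathcal L}\lesssim N^{-\gamma/(2\gamma+d)}=o(\delta_N)$.

Put $\psi=\bar\theta-\theta_*$. Subtract the Euler–Lagrange equations of the two minimisation problems and test with $\psi$. Using (20) and $d/4\le1$, we find
$$N\|\mathbb I\psi\|_{\mathcal L}^2+\|\psi\|_{\mathcal H}^2=-N\big\langle A^{-1}v_*,A(S^*S-\mathrm{Id})L\psi\big\rangle_{\mathcal L}\le C\sqrt N\,\|\mathbb I\psi\|_{\mathcal L}.$$
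Thus $\|L\psi\|_{\mathcal L}\lesssim N^{-1/2}$ and $\|\psi\|_{\mathcal H}\lesssim1$. Together with (20), this shows that $\bar\theta-\theta_0$ satisfies (16). It also gives $\|\bar\theta\|_{\mathcal R}\le C$ and $\|L(\bar\theta-\theta_0)\|_{\mathcal L}=o(\delta_N)$. Step 1, Lemma 4 and Theorem 1 now yield
$$\mathbb E_{\theta_0}\widetilde\Pi_N(\mathcal A_N^c)\to0,\qquad\mathbb E_{\theta_0}\int\|u_\theta(t)-u_{\theta_0}(t)\|\,d\widetilde\Pi_N(\theta)\lesssim N^{-\rho(t)}\log^7N.\tag{21}$$

*Step 3: localisation of the posterior.* We use the following form of [6, Theorems 8.9 and 8.20]. Suppose that $N\delta_N^2\to\infty$ and that:

- the prior gives mass at least $e^{-N\delta_N^2}$ to the parameters whose one-observation log-likelihood ratio has first and second moments at most $\delta_N^2$;
- there are sets $\mathcal F_N$ with $\Pi(\mathcal F_N^c)\le e^{-5N\delta_N^2}$ and Hellinger entropy $O(N\delta_N^2)$ at scale $\delta_N$.

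Then the posterior concentrates on the elements of $\mathcal F_N$ within Hellinger distance $C\delta_N$ of the truth.

By (17), a fixed ball of $\mathcal R$ has prior mass at least $1/2$. Covering it by Lemma 1(iii) and using Anderson's inequality gives $\Pi(\|L\theta\|_\infty\le\delta)\ge e^{-C\delta^{-1/4}}$. Truncating $\theta_0$ after $J\simeq\delta^{-1/4}$ modes changes $L\theta_0$ by at most $\delta$ in the supremum norm. The truncation has squared $\mathcal H$-norm $O(J)$. The Cameron–Martin inequality [7, Section 2.6] therefore gives
$$\Pi\big(\|L(\theta-\theta_0)\|_\infty\le2\delta\big)\ge e^{-C\delta^{-1/4}} .$$
Since $\delta_N^{-1/4}=o(N\delta_N^2)$, the first condition follows from Lemma 1(i). For the second, take $\mathcal F_N=\{\|\theta\|_{\mathcal R}\le C_1\sqrt N\delta_N\}$ with $C_1$ large and use (17). By Lemma 1, its entropy is $O(N^{1/8})=O(N\delta_N^2)$.

Write $w=u_\theta-u_{\theta_0}$. The squared Hellinger distance is comparable to $\mathbb E\min(w(X_1)^2,1)$. On the set where the posterior concentrates, we thus have $\|w\|_{\mathcal L}\le C\delta_N\max(1,\|w\|_\infty)$. By (6),
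$$\|w\|_\infty\le C\eta_N\max(1,\|w\|_\infty)^{4/9},\qquad\eta_N:=\delta_N^{4/9}(\sqrt N\delta_N)^{5/9}=N^{-23/144}.$$
For large $N$ this forces $\|w\|_\infty\le1$, and hence $\|w\|_{\mathcal L}\le C\delta_N$. Therefore $\mathbb E_{\theta_0}\Pi(\mathcal A_N^c\mid D_N)\to0$ when $C_0$ is large.

*Step 4: comparison of the likelihoods.* On $\mathcal A_N$ we have $\|w\|_{\mathcal L}\lesssim\delta_N$ and $\|w\|_\infty\lesssim\eta_N$. By (2),
$$R_\theta:=w-\mathbb I(\theta-\theta_0)=SK\big(f(u_\theta)-f(u_{\theta_0})-Vw\big).$$
Hence $\|R_\theta\|_{\mathcal L}\lesssim\eta_N\delta_N$ and $\|R_\theta\|_\infty\lesssim\eta_N^2$. With $\Psi_\theta(\varepsilon,X)=\varepsilon R_\theta(X)-w(X)^2/2$,
$$\ell_N(\theta)-\ell_N(\theta_0)-\widetilde\ell_N(\theta)=\sum_i\big(\Psi_\theta(\varepsilon_i,X_i)-\mathbb E\Psi_\theta\big)-\frac N2\big(\|w\|_{\mathcal L}^2-\|\mathbb I(\theta-\theta_0)\|_{\mathcal L}^2\big).$$
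The last term is $O(N\delta_N^2\eta_N)=O(N^{-5/144})$.

For the sum we use [21, Lemma 3.4.3]. Suppose that every function $\Psi$ in a class has Bernstein norm $(2\mathbb E(e^{|\Psi|}-1-|\Psi|))^{1/2}$ at most $\sigma$. Let $\mathcal J=\int_0^\sigma(1+\log N_{[\,]}(x))^{1/2}dx$ be the bracketing integral in this norm. The lemma bounds the expected supremum of the absolute centred sums by $C(\sqrt N\mathcal J+\mathcal J^2/\sigma^2)$.

Each $\Psi_\theta/\eta_N^2$ is bounded in modulus by $(1+|\varepsilon|)$ times a function of $X$ with supremum norm $O(1)$ and $\mathcal L$-norm $O(\delta_N/\eta_N)$. So we may take $\sigma=C\delta_N/\eta_N$. Moreover, on $\mathcal A_N$,
$$|\Psi_\theta-\Psi_\vartheta|\le C(1+|\varepsilon|)\|L(\theta-\vartheta)\|_\infty .$$
Lemma 1(iii) gives $\log N_{[\,]}(x)\lesssim(\sqrt N\delta_N/(\eta_N^2x))^{1/4}$ for the normalised class. Thus $\mathcal J\lesssim\sigma(\sqrt N/\eta_N)^{1/8}\le\sigma N^{1/12}$, and
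$$\mathbb E\sup_{\theta\in\mathcal A_N}\Big|\sum_i\big(\Psi_\theta(\varepsilon_i,X_i)-\mathbb E\Psi_\theta\big)\Big|\lesssim\sqrt N\delta_N\eta_NN^{1/12}+\eta_N^2N^{1/6}\lesssim N^{-1/72}.$$
After conditioning on $\mathcal A_N$, the posterior and $\widetilde\Pi_N$ therefore have a density ratio that tends uniformly to one in probability. Both measures concentrate on $\mathcal A_N$, which proves (18). Now (19) follows from (21) and Markov's inequality. ∎

It matters that the prior was not rescaled.

**Theorem 3 (Rescaling loses a power of $N$).** Suppose that Assumption 1 holds, $\gamma>5d$ and $\rho(t)=\omega(t)/2$. For $q>0$, let $\Pi_N^q$ be the law of $N^{-q}\theta$ with $\theta\sim\Pi$. There are $\kappa>0$ and histories $\theta_0=\theta_{0,N}\in\Theta_\gamma(B)$ such that
$$\mathbb E_{\theta_0}\,\Pi_N^q\big(\theta:\|u_\theta(t)-u_{\theta_0}(t)\|\le N^{\kappa-\rho(t)}\ \big|\ D_N\big)\to0 .$$

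*Proof.* Choose $0<q_1<\min(q,1/16)$ and put $\delta=N^{q_1-1/2}=o(\delta_N)$. Let $\theta_0=c\,h_\delta e_1/\log N$ with $c$ small. By Lemmas 3 and 1(i), we have $\theta_0\in\Theta_\gamma(B)$, $\|L\theta_0\|_\infty\lesssim\delta$ and $\|u_{\theta_0}(t)\|\gtrsim\delta^\omega/\log N$.

Repeat the preceding proof with the prior $\Pi_N^q$. In Step 1, $\Sigma$ becomes $(N^{2q}\mathrm{Id}+N\mathbb I^*\mathbb I)^{-1}$, and all bounds on $Z_1,Z_2$ remain valid. The element $\bar\theta$ now minimises $N\|\mathbb I(\vartheta-\theta_0)\|_{\mathcal L}^2+N^{2q}\|\vartheta\|_{\mathcal H}^2$. In place of Step 2, comparison with $\vartheta=0$ gives
$$\|L\bar\theta\|_{\mathcal L}\lesssim\delta,\qquad\|\bar\theta\|_{\mathcal H}\lesssim N^{q_1-q}.$$
The Gaussian measure thus still concentrates on $\mathcal A_N$. In Step 3, shrinking the prior improves both (17) and the centred small ball bound. The centred bound suffices because $\|L\theta_0\|_\infty=o(\delta_N)$. Step 4 is unchanged, so (18) holds for the rescaled prior.

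Apply (13) with $M=N^{-q_2}$, where $0<q_2<\min(q-q_1,1/4)$, and apply Lemma 4 to $Z_1+Z_2$. This gives
$$\Phi(\bar\theta)\lesssim\delta^\omega N^{-q_2(1-\omega)}\log^4N,\qquad\mathbb E\,\Phi(Z_1+Z_2)\lesssim N^{-\omega/2}\log^7N .$$
Both are $o(\delta^\omega/\log N)$. The zero history has the zero solution, so $\|u_\theta(t)\|\lesssim\Phi(\theta)$. Posterior forecasts are therefore negligible compared with $u_{\theta_0}(t)$. The claim holds for any $0<\kappa<q_1\omega$. ∎

A direct estimator reaches the rate with less spatial smoothness and no regularity in time.

**Theorem 4 (Minimax upper bound).** Suppose that Assumption 1 holds and $\gamma>d/2$. There is an estimator $\widehat\theta_N$ such that, for every $t>T$,
$$\sup_{\theta_0\in\Theta^\infty_\gamma(B)}\mathbb E_{\theta_0}\|u_{\widehat\theta_N}(t)-u_{\theta_0}(t)\|\lesssim N^{-\rho(t)}\log^7N .$$

*Proof.* Write $u=u_{\theta_0}$. By (5) and Lemma 1(i), the class $\{u_\theta:\theta\in\Theta_\gamma^\infty(B)\}$ is uniformly bounded. Truncate $L\theta$ after $C\delta^{-d/\gamma}$ modes and apply Lemma 1(ii) to each of these modes. This bounds the $\mathcal L$-entropy of the class by $C\delta^{-d/\gamma}\log^3(e/\delta)\lesssim\delta^{-2}$.

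Let $\tilde u$ be the least squares estimator over a minimal $N^{-1/4}$-net, computed from the first half of the sample. For an element $U$ of the net, the excess squared loss has mean $\|U-u\|_{\mathcal L}^2$. It satisfies Bernstein's moment condition with variance $C\|U-u\|_{\mathcal L}^2$ and scale $C$. Bernstein's inequality and a union bound give
$$\mathbb E\|\tilde u-u\|_{\mathcal L}^2\lesssim N^{-1/2}.\tag{22}$$

Let $n$ be a large multiple of $\log N$, rounded to an integer, and let $Q_n$ be the orthogonal projection onto $\mathcal P_n$ in time. Use the remaining $N'\simeq N$ observations to define $\widehat v_l\in\mathcal P_n\otimes\operatorname{ran}P_l$ by
$$\langle\widehat v_l,\psi\rangle_{\mathcal L}=\langle\tilde u-Kf(\tilde u),\psi\rangle_{\mathcal L}+\frac1{N'}\sum_{i>N/2}\big(Y_i-\tilde u(X_i)\big)\big(\psi-f'(\tilde u)K^*\psi\big)(X_i)$$
for all $\psi$ in that space. Given $\tilde u$, the right side has variance at most $C\|\psi\|_{\mathcal L}^2/N$. The space has dimension $n^22^l$, so the centred part of $\widehat v_l$ has expected $\mathcal L$-norm $O(n(2^l/N)^{1/2})$. By (2), the conditional mean of $\widehat v_l$ is
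$$Q_nP_l(L\theta_0+KR),\qquad R=f(u)-f(\tilde u)-f'(\tilde u)(u-\tilde u).$$
Since $|R|\le C|u-\tilde u|^2$ and the $e_j$ are uniformly bounded, $\|P_lKR\|_1\lesssim2^{l/2}\|u-\tilde u\|_{\mathcal L}^2$.

The operator $Q_n$ has norm at most $n$ for $\|\cdot\|_1$. Indeed, the Legendre expansion and the Cauchy–Schwarz inequality bound the $L^1$-norm of each section of its kernel by $(\sum_{k<n}(2k+1))^{1/2}=n$. With (22) and Lemma 1(ii), we conclude that
$$\mathbb E\|\widehat v_l-P_lL\theta_0\|_1\lesssim(2^l/N)^{1/2}\log N .$$

Let $\widehat\theta_N$ minimise, to within $N^{-1/2}$, the criterion
$$\sum_{2^l\le N}2^{-l/2}\|\widehat v_l-P_lL\theta\|_1$$
over a countable $\|\cdot\|_*$-dense subset of $\Theta_\gamma^\infty(B)$. The criterion is continuous by (14), and its expectation at $\theta_0$ is $O(N^{-1/2}\log^2N)$. By the triangle inequality, $g=\widehat\theta_N-\theta_0$ satisfies the first part of (16). The second part holds because both histories lie in $\Theta_\gamma^\infty(B)$. Lemma 4 and Theorem 1 finish the proof. ∎

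**Theorem 5 (Minimax lower bound).** Suppose that Assumption 1 holds, $\gamma>d/2$ and $t>T$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that
$$\liminf_{N\to\infty}\ \inf_{\widehat u}\ \sup_{\theta\in\Theta_\gamma(B)}\mathbb P_\theta^N\Big(\|\widehat u-u_\theta(t)\|>c_\epsilon\frac{N^{-\rho(t)}}{\log N}\Big)\ge1-\epsilon .$$
Here $\widehat u$ ranges over all $L^2(\Omega)$-valued estimators. On $\Theta_\gamma^\infty(B)$ the bound holds without the factor $1/\log N$.

*Proof.* The Kullback–Leibler divergence between $\mathbb P_\theta^N$ and $\mathbb P_\vartheta^N$ is $\frac N2\|u_\theta-u_\vartheta\|_{\mathcal L}^2$. Suppose that $M$ histories have pairwise divergences at most $\mathcal K$ and forecasts more than $2\tau$ apart. By Fano's inequality, every estimator then has error greater than $\tau$ with probability at least $1-(\mathcal K+\log2)/\log M$ under one of them. We construct one such family for each term in (1).

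For the arcsine term, take $\delta=N^{-1/2}$ in Lemma 3 and consider the histories $(i/M)x_0h_\delta e_1$, $1\le i\le M$. They lie in $\Theta_\gamma(B)$ if $x_0=c/\log N$, and in $\Theta^\infty_\gamma(B)$ if $x_0=c$. Their divergences are bounded independently of $M$ and $N$. Their forecasts are at least $cx_0M^{-1}N^{-\omega(t)/2}$ apart. A large fixed $M$ gives the bound with exponent $\omega(t)/2$.

For the other term, fix a nonzero $h\in C_c^\infty(0,a)$ with $h\ge0$. Then $m_h$ is positive, bounded and decreasing. By (3), $0\le L_jh\le C/\lambda_j$ and $L_jh(t)\ge c/\lambda_j$ for $j\ge1$. Take $J=2^l\simeq N^{d/(2\gamma+4+d)}$ and
$$\theta_x=\kappa J^{-\gamma/d-1/2}\,h\sum_{J\le j<2J}x_je_j,\qquad x\in\{-1,1\}^J .$$
These histories lie in $\Theta_\gamma(B)$ for small $\kappa$. By the Varshamov–Gilbert bound [7, Example 3.1.4], there are $M\ge e^{cJ}$ sign vectors that differ pairwise in at least $cJ$ places.

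For two of them, put $v=L(\theta_x-\theta_{x'})$ and $w=u_{\theta_x}-u_{\theta_{x'}}$. The bounds on $L_jh$ and Lemma 1(i) give
$$\|v(t)\|\ge c\kappa J^{-(\gamma+2)/d},\qquad\sup_{r\le t}\|w(r)\|\le C\kappa J^{-(\gamma+2)/d}.$$
By (2) and (3), $\|P_lw(t)-v(t)\|\le C\lambda_J^{-1}\sup_{r\le t}\|w(r)\|$. For large $N$ the forecasts are therefore at least $c\kappa J^{-(\gamma+2)/d}$ apart. The divergences are at most $C\kappa^2NJ^{-2(\gamma+2)/d}\lesssim\kappa^2\log M$. Choosing $\kappa$ small gives the bound with exponent $(\gamma+2)/(2\gamma+4+d)$. ∎

**Remark 2.** For $a=\infty$, Theorems 4 and 5 identify a sharp forecast horizon
$$t_*=T\Big/\cos^2\frac{\pi d}{4\gamma+8+2d}.$$
On $(T,t_*]$ the exponent is constant and is determined by spatial smoothness. Beyond $t_*$ it is determined by $t/T$ alone, and it behaves like $\pi^{-1}\sqrt{T/t}$ for large $t$. For finite $a$, the exponent eventually decreases exactly when $a>t_*-T$, and its limit is positive. Lemma 3 controls the supremum norm of the observed trajectory, so the arcsine lower bound holds for every choice of design points in $(0,T]\times\Omega$.

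We have not determined the exact power of the logarithm, and the condition $\gamma>5d$ in Theorems 2 and 3 has not been optimised. Both procedures use $\alpha$, $f$, $a$ and $\gamma$, and the estimator of Theorem 4 also uses $B$. Adaptation to these quantities remains open.
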